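# Causal Identification for Sets of Probability Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which causal conclusions are determined by lower expectations. The setting is a directed acyclic graph with finite variables, some of them hidden, where every observed configuration has positive lower probability. Nodes are partitioned into modules: conditional tables may be linked arbitrarily inside a module, and they vary freely across modules. The first main result is a sound and complete polynomial-time graphical test that decides whether the observed credal set always determines the effect of an intervention, including contrasts between its values. For strong extensions, the test accepts exactly the effects that are identifiable in Bayesian networks. The natural extensions based on epistemic irrelevance and epistemic independence lose this property. The second main result is a characterization. Among methods of extension that satisfy an epistemic Markov condition, monotonicity, and elementary rules for roots and leaves, the strong extension is the only one that preserves causal identification.

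## 1 Introduction

A credal set represents uncertainty through many probability measures at once. Under the behavioral interpretation, only its lower expectations matter, so a credal set and its convex hull express the same beliefs [14]. Credal networks build such sets from local assessments attached to a directed acyclic graph.

This paper focuses on what happens when part of a credal network is manipulated. Cozman [4] observed that extensions based on epistemic independence create "linkage" between local models, so that one model cannot be changed in isolation. He proposed to justify the strong extension by requiring independence to survive *belief changes*. His belief changes act on individual measures, and he asked for a treatment in terms of credal sets.

The most important belief change is a causal intervention, and it raises two difficulties. First, the formulas that compute interventions from observations [10, 12] are nonlinear, while lower expectations retain only a convex hull. Can two agents agree on every lower expectation about the observed variables, and on the causal graph, yet disagree about an effect that is identifiable in the usual sense? Second, a credal network has many extensions. Which of them support causal reasoning?

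The objective of this paper is to answer both questions, for finite variables and positive observed lower probabilities. Section 4 gives a complete criterion for identification from lower expectations, under any partition of the nodes into linked modules. When the criterion holds, the effect is obtained from the classical formula by evaluating different parts of it at *different* extreme points. For strong extensions, the criterion is the classical one. Section 5 shows that epistemic natural extensions behave differently. Section 6 shows that, given three basic conditions on a method of extension, preserving identification forces the strong extension.

Identification for a single measure was settled by Tian and Pearl [12, 13], Shpitser and Pearl [11], and Huang and Valtorta [7]. Zaffalon, Antonucci and Cabañas [15] use credal networks to bound unidentifiable effects given an observed distribution; here the observed model is itself a credal set. Later work on separation in credal networks [2, 6] concerns conditioning rather than intervention. Other justifications of strong independence rely on combination with further assessments [9] or on exchangeability [5].

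## 2 Credal sets and credal networks

All variables have finitely many values. The convex hull of a set $K$ is denoted by $\operatorname{conv}K$, and its extreme points by $\operatorname{ext}K$. A closed convex credal set and its lower expectations $\underline E[f]=\min_{p\in K}E_p[f]$ determine each other. A credal set is *precise* if it is a singleton, and *vacuous* if it contains every measure.

A *credal network* is a directed acyclic graph with a nonempty closed convex local credal set for each node and each value of its parents. Selecting one measure from every local set gives a table $\theta_v$ for each node $v$, and a Bayesian network $p_\theta=\prod_v\theta_v$. The *strong extension* is the convex hull of these Bayesian networks.

Selections are not always free. An expert may supply several tables together, or several tables may share an unknown parameter [1].

**Definition 1** *A* linkage *is a partition of the nodes into* modules. *A* linked network *assigns to each module a nonempty compact set of tuples of tables, with one table for each node of the module. A* selection *$\theta$ picks one tuple for each module.*

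A credal network is a linked network whose modules are single nodes. At the other extreme, a linked network with one module is an arbitrary compact set of Bayesian networks on the graph.

## 3 Graphical models with hidden variables

Let $V$ be the set of observed nodes; the others are hidden. A configuration of $V$ is denoted by $\omega$. The *observed credal set* $K(V)$ is the convex hull of the marginals of all $p_\theta$ on $V$. A network is *positive* if all these marginals are everywhere positive.

Take disjoint $X,Y\subseteq V$. The distribution $p_\theta(y\mid\mathrm{do}(x))$ is computed by deleting the tables of $X$ and fixing $X=x$. The *effect* of $X$ on $Y$ is the set of arrays

$$K(Y\mid\mathrm{do}(X))=\operatorname{conv}\big\{(p_\theta(y\mid\mathrm{do}(x)))_{x,y}:\ \theta\text{ a selection}\big\}.$$

This set gives the bounds for each intervention and also for contrasts, such as an average treatment effect.

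**Definition 2** *Fix a graph, a set $V$ and a linkage. The effect of $X$ on $Y$ is* identifiable from lower expectations *if any two positive linked networks with the same $K(V)$ have the same $K(Y\mid\mathrm{do}(X))$.*

As usual, state spaces are unrestricted, and those of hidden variables may differ between the two networks.

We need the decomposition of Tian and Pearl [12, 13]. For $v\in V$, let $m(v)$ consist of $v$ and the hidden nodes that reach $v$ by a directed path through hidden nodes. Put $m(S)=\bigcup_{v\in S}m(v)$. There is a *visible arc* $w\to v$ when $w\in V$ is a parent of a member of $m(v)$. The *districts* of $S\subseteq V$ are its connected components under the relation $m(v)\cap m(w)\neq\emptyset$. Define a function of $\omega$ by

$$Q_\theta[S]=\sum\ \prod_{w\in m(S)}\theta_w,$$

where the sum is over the hidden variables in $m(S)$. This is the probability of $\omega_S$ when the rest of $V$ is set by intervention. It is at least $Q_\theta[V]$, the observed distribution. Write $K[S]=\operatorname{conv}\{Q_\theta[S]\}$.

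If $A\subseteq S$ receives no visible arc from $S\setminus A$, summing out the remaining tables in reverse topological order gives

$$Q_\theta[A]=\sum_{\omega_{S\setminus A}}Q_\theta[S].\tag{1}$$

If $B$ is a district of $S$, then $m(B)$ and $m(S\setminus B)$ are disjoint, so

$$Q_\theta[S]=Q_\theta[B]\,Q_\theta[S\setminus B].\tag{2}$$

Order $V$ topologically. The same factorization applies to initial segments of $S$. Hence, for $v\in B$,

$$c^B_v(\omega;\theta):=\frac{Q_\theta[B_{\le v}]}{Q_\theta[B_{<v}]}=\frac{Q_\theta[S_{\le v}]}{Q_\theta[S_{<v}]},\qquad Q_\theta[B]=\prod_{v\in B}c^B_v.\tag{3}$$

In a positive network, Expressions (1) and (3) compute both factors of (2) from $Q_\theta[S]$.

Finally, let $D$ consist of $Y$ and the nodes that reach $Y$ by visible arcs within $V\setminus X$. By (1),

$$p_\theta(y\mid\mathrm{do}(x))=\sum_{\omega_{D\setminus Y}}Q_\theta[D].\tag{4}$$

## 4 Strong extensions and linkage

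Suppose an effect is identifiable in Bayesian networks. Should its formula be applied to every member of $K(V)$, or only to the extreme points? Both answers are wrong.

**Example 1** Take the front-door graph $X\to Z\to Y$ with binary variables and a hidden common parent $U$ of $X$ and $Y$. Every positive observed distribution factorizes as $a(x,y\mid z)\,b(z\mid x)$ and can be realized with $U=X$. Its effect is given by Pearl's formula [10]:

$$p(y\mid\mathrm{do}(x))=\sum_z p(z\mid x)\sum_{x'}p(x')\,p(y\mid x',z).$$

Let $\tau$ be the change in the probability of $Y=1$ from $\mathrm{do}(X=0)$ to $\mathrm{do}(X=1)$. It is the product of a contrast computed from $b$ and a contrast computed from $a$.

Under $p_1$, the three variables are independent and each equals 1 with probability $3/4$. Under $p_2$, that probability is $1/4$. Let $p_3=(p_1+p_2)/2$, and write $p_i=a_ib_i$. The contrasts of $b_3$ and $a_3$ are $1/4$ and $1/5$; the other contrasts vanish.

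With a single module, the sets $\{p_1,p_2\}$ and $\{p_1,p_2,p_3\}$ have the same lower expectations. Yet the upper bound on $\tau$ is $0$ for the first set and $1/20$ for the second.

Now take the modules $\{U,X,Y\}$ and $\{Z\}$, and allow all nine products $a_ib_j$. The bounds on $\tau$ are $0$ and $1/20$. Only $a_3b_3$ has $\tau\neq0$, and it is not extreme. So the formula returns $0$ at every extreme point. On the other hand, it returns a negative value at $(1-t)a_3b_1+t\,a_1b_2$ for small $t>0$, because the first contrast is then negative and the second is near $1/5$. ◊

In the second part of the example, convexification hides the one Bayesian network that attains the bound. Nevertheless its two factors remain visible, in two different extreme points. The following test determines when such a recovery is possible.

Join two districts $B,B'$ of $D$ if some module meets both $m(B)$ and $m(B')$. The union of a connected group of districts is a *cluster*. A module, and each of its nodes, is *tied* to a cluster $T$ if the module meets $m(T)$.

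**Definition 3 (Reduction test)** *For a cluster $T$, start from $S=V$ and apply the following steps, in any order, while they change $S$.*

*(a) Keep only $T$ and the nodes that reach $T$ by visible arcs within $S$.*

*(b) Remove a district $B$ of $S$ such that no node of $m(B)$ is tied to $T$.*

*The test succeeds if it ends at $S=T$ for every cluster $T$.*

The test takes polynomial time. A successful reduction, read through (1)–(3), gives a rational map $\Phi_T$ with $\Phi_T(Q_\theta[V])=Q_\theta[T]$. As proved in Appendix A:

**Theorem 1** *If the reduction test succeeds, then every positive linked network satisfies*

$$K(Y\mid\mathrm{do}(X))=\operatorname{conv}\Big\{\sum_{\omega_{D\setminus Y}}\prod_T\Phi_T(p_T):\ p_T\in\operatorname{ext}K(V)\text{ for each cluster }T\Big\}.\tag{5}$$

*Moreover, fix the observed state spaces and a positive lower bound on the observed probabilities. Then the effect is a uniformly continuous function of $K(V)$ in the Hausdorff metric, whatever the hidden state spaces.*

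For the two modules of Example 1, Expression (5) is the convex hull of the arrays $\sum_z p'(z\mid x)\sum_{x'}p''(x')p''(y\mid x',z)$, where $p'$ and $p''$ range separately over the extreme points.

The test is also complete:

**Theorem 2** *If the reduction for some cluster $T$ halts at $S\neq T$, then the effect is not identifiable from lower expectations.*

In particular, the outcome of the test does not depend on the order of its steps.

When modules are single nodes, clusters are districts, and step (b) removes any district that does not contain $T$. This is Tian and Pearl's procedure. It succeeds exactly when the effect is identifiable in Bayesian networks with positive observed distribution [7, 11]. Every Bayesian network is a credal network, so we obtain:

**Corollary 1** *The observed lower expectations of the strong extension determine the effect of $X$ on $Y$, for all positive credal networks on a graph, if and only if that effect is identifiable in Bayesian networks on the graph.*

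With a single module, step (b) is never available. An effect is then identifiable only in the trivial case where no node of $X$ is an ancestor of $Y$. So the factorization of each measure does not suffice; the freedom to combine local models is essential.

Between these extremes, linkage differs from confounding. Take $W\to X\to Y$ with a hidden common parent of $W$ and $Y$. Adding a hidden common parent of $W$ and $X$ makes the effect of $X$ on $Y$ unidentifiable. If $W$ and $X$ merely form a module, the test succeeds: it removes $\{X\}$ and then $W$.

## 5 Extensions based on epistemic independence

Does Corollary 1 hold for other extensions? For a credal network $N$, let $N_x$ be obtained by deleting $X$ and keeping the local sets that agree with $x$. Any method of extension describes the intervention by extending $N_x$.

The *irrelevant natural extension* contains every joint measure in which each node, given any positive-probability configuration of its nondescendants, has a distribution in the appropriate local set [6]. The *independent natural extension* is the largest extension where, in addition, observing a node does not change the credal set of its nondescendants given its parents [4].

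**Example 2** Take the graph $Z\leftarrow X\leftarrow U\to Y\leftarrow H$, with $U$ and $H$ hidden. The effect of $X$ on $(Z,Y)$ is identifiable in Bayesian networks, as $p(z\mid x)p(y)$.

Let $U$ be a fair bit, let $X=U$, and put $J=[2/5,1/2]$. The bit $Z$ is fair if $X=0$, and $p(Z=1\mid X=1)\in J$. The bit $Y$ is fair if $U=1$. Consider two specifications for $U=0$:

- In $N$, the variable $H$ has one value and $p(Y=1\mid U=0)\in J$.
- In $N'$, the variable $H$ is a vacuous bit that selects an endpoint of $J$ as the probability of $Y=1$.

Both natural extensions of both networks have the same observed credal set. In each, $X$ is fair. Given $X$, one of $Z,Y$ is fair and independent of the other. The two remaining probabilities range freely over $J$.

Now set $X=1$. Every measure in the irrelevant natural extension of $N'_1$ has the form $p(h)p(z\mid h)p(u)p(y\mid u,h)$, so it belongs to the strong extension. The upper probability of $Z=Y$ is therefore $\frac12\cdot\frac12+\frac12\cdot\frac{13}{25}=\frac{51}{100}$.

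For $N_1$, use a measure from Walley's example [14, Sect. 9.3.4]. Given $U=0$, assign $2/9,2/9,2/9,1/3$ to the values $11,10,01,00$ of $(Z,Y)$. Given $U=1$, let $Y$ be fair and independent of $Z$, with $p(Z=1)=4/9$. Every conditional of this measure that occurs in the Markov condition lies in the corresponding set of the strong extension. Adding the measure to the strong extension thus preserves epistemic independence, and it belongs to both natural extensions. It gives $Z=Y$ probability $19/36>51/100$. ◊

The bound depends on whether the imprecision was written at $Y$ or at a hidden parent of $Y$. No observed lower expectation distinguishes these two descriptions.

## 6 The identification condition

A *method of extension* $\mathcal E$ assigns a nonempty closed convex joint credal set $\mathcal E(N)$ to each credal network $N$. Consider three basic conditions.

**(C1) Markov condition.** For every node $v$, configuration $a$ of its nondescendants, and function $f$ of $v$,
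$$\underline E\big[\,\mathbb I_a\,(f-\underline E_v[f\mid a])\,\big]\ge0,$$
where $\underline E_v$ is computed from the local set selected by $a$. Equivalently, $\mathcal E(N)$ is contained in the irrelevant natural extension.

**(C2) Monotonicity.** Shrinking local sets produces an extension contained in the original one.

**(C3) Roots and leaves.** Deleting a leaf amounts to marginalizing it. If $U$ is a precise root and $u$ has positive probability, conditioning $\mathcal E(N)$ on $u$ gives $\mathcal E(N_u)$.

These conditions do not select an extension: both the strong extension and the irrelevant natural extension satisfy them (for the latter, see the marginalization properties in [6]). We add one more.

**Definition 4 (Identification condition)** *Suppose the effect of $X$ on $Y$ passes the reduction test with single-node modules. Let $N$ and $N'$ be credal networks on that graph. If $\mathcal E(N)$ and $\mathcal E(N')$ have the same marginal on $V$, with positive lower probabilities, then $\mathcal E(N_x)$ and $\mathcal E(N'_x)$ have the same marginal on $Y$ for every $x$.*

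The condition prescribes no formula. It only asks that equal observed beliefs lead to equal causal beliefs in the graphs where they classically do.

**Theorem 3** *A method of extension satisfies (C1)–(C3) and the identification condition if and only if it assigns the strong extension to every credal network.*

The proof is in Appendix A. It embeds a given network in a larger one whose imprecise nodes act one at a time under observation, and can act together under an identifiable intervention.

## 7 Discussion

Theorems 1 and 2 determine which linkages a causal question can tolerate. They also give a class of belief changes that operate on credal sets. Consider the strong extension of a positive credal network where the effect of $X$ on $V\setminus X$ is identifiable. Replace the local sets of $X$ by new ones with observed parents, keeping the graph acyclic. The new observed credal set is the convex hull of the products of $K(V\setminus X\mid\mathrm{do}(X))$ with the new tables. By (5), it depends on the old beliefs only through their lower expectations.

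Theorem 3 gives, under (C1)–(C3),

$$\text{Identification condition}\iff\text{Strong extension}.$$

All four conditions can be stated with graphs and lower expectations. None mentions stochastic independence or singles out an extreme point. The two drawbacks that Cozman [4] found in the definition of strong independence are therefore absent from this justification.

Three limits should be noted. Theorem 3 characterizes a method applied to all networks, rather than one credal set. Theorem 2 concerns the whole effect, including contrasts, with unrestricted state spaces; under linkage, bounds for a single value $x$ may be identifiable when the whole effect is not. Finally, the paper does not determine which effects remain identifiable under the epistemic natural extensions.

## A Proofs

**Lemma 1** *Let $T$ be a cluster. Suppose steps (a) and (b) reduce a set $S_0\supseteq T$ to $T$, and let $\Phi$ be the resulting map. In every positive linked network, $K[T]=\operatorname{conv}\Phi(\operatorname{ext}K[S_0])$.*

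**Proof.** The set of all $Q_\theta[S_0]$ is compact, so it contains $\operatorname{ext}K[S_0]$. This proves the inclusion $\supseteq$.

For the converse, write $\theta=(\alpha,\beta)$, where $\alpha$ covers the modules tied to $T$ and $\beta$ covers the others. Then $Q_\theta[T]$ depends only on $\alpha$. For each district $B$ removed by step (b), the numbers $c^B_v(\omega;\theta)$ depend only on $\beta$. List all these numbers, taking districts in order of removal. By compactness, some $\beta^*$ maximizes the list lexicographically.

Take any $\alpha$ and put $\theta=(\alpha,\beta^*)$. Choose finitely many $\theta_i$ such that the $Q_{\theta_i}[S_0]$ are extreme and, for $S=S_0$,

$$Q_\theta[S]=\sum_i\lambda_iQ_{\theta_i}[S],\qquad\lambda_i>0,\quad\sum_i\lambda_i=1.\tag{6}$$

We show that (6) persists through the reduction, with the same weights, and that every $\theta_i$ agrees with $\theta$ on the listed numbers of the districts removed so far.

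Step (a) is linear, so it preserves (6). Suppose step (b) removes $B$ from $S$. By (1), (3) and (6),

$$c^B_v(\omega;\theta)=\sum_i\frac{\lambda_iQ_{\theta_i}[S_{<v}](\omega)}{Q_\theta[S_{<v}](\omega)}\;c^B_v(\omega;\theta_i).$$

The weights in this average are positive and sum to one. Go through the entries for $B$ in their listed order. If all $\theta_i$ agree with $\theta$ on earlier entries, none exceeds $\theta$ on the present entry, by the choice of $\beta^*$. The average then forces equality. Hence $Q_{\theta_i}[B]=Q_\theta[B]$ for every $i$. Dividing (6) by this common positive factor gives (6) for $S\setminus B$.

At the end, $Q_\theta[T]=\sum_i\lambda_i\Phi(Q_{\theta_i}[S_0])$. As $\alpha$ was arbitrary, the lemma follows. ◊

**Theorem 1:** We have $Q_\theta[D]=\prod_TQ_\theta[T]$. No module is tied to two clusters, so these factors vary freely. Expression (4) is linear in each factor. Its convex hull is therefore unchanged if each factor ranges over any set with convex hull $K[T]$. Lemma 1 with $S_0=V$ gives (5).

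For continuity, represent a network by the compact set of tuples $(Q_\theta[S])_{S\subseteq V}$. The argument above used only positivity, identities (1)–(3), and two exchange properties:

- The component $Q[T]$ of one tuple occurs, in some tuple, together with the removed components $Q[B]$ of any other.
- Components for different clusters can be combined freely.

Given a common positive lower bound, all these properties pass to Hausdorff limits. Suppose uniform continuity fails. Then there is a sequence of pairs of networks whose observed sets approach each other while their effects stay apart. The tuples lie in a fixed compact cube, so along a subsequence both sets of tuples converge. The two limits have the same observed set and different effects. Both satisfy (5), a contradiction. ◊

**Theorem 2:** The construction uses parity models, as in [11], with adjustable strengths. At first every observed variable takes values $\pm1$.

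*Gadgets.* A gadget $g$ has a *support* $C_g\subseteq V$ consisting of a single district. For each $v\in C_g$ it has a monomial $\xi_v$, equal to $\omega_v$ times some of the visible parents of $v$. Put $\psi_g=\prod_{v\in C_g}\xi_v$. Each node $w\in m(C_g)$ has a *dial* $s_{g,w}\in[-1,1]$. Put $s_g=\prod_ws_{g,w}$, and call $g$ *active* if $s_g\neq0$.

Given a list of $n-1$ gadgets, define tables as follows. For each gadget, each $w\in m(C_g)$ draws signs $\sigma_{g,w,v}$, one for every $v\in C_g$ with $w\in m(v)$. Their density relative to the uniform measure is $1+s_{g,w}\prod_v\sigma_{g,w,v}$. Draws for different pairs $(g,w)$ are independent. The state of a hidden node records its signs and the states of its parents. Thus an observed node $v$ can read its visible parents and all signs drawn in $m(v)$.

Each observed $v$ privately chooses one of $n$ equally likely options: a gadget, or none. If it chooses $g$ and $v\in C_g$, it takes the value that makes $\xi_v=\prod_{w\in m(v)}\sigma_{g,w,v}$. Otherwise it takes a fair sign. The observed distribution is positive, and the dials of $w$ affect only the table of $w$.

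For $J\subseteq C_g$, the product $\prod_{v\in J}\prod_{w\in m(v)}\sigma_{g,w,v}$ has mean zero unless it contains all or none of the signs of each $w$. Since $C_g$ is connected, this requires $J=\emptyset$ or $J=C_g$. In the latter case the mean is $s_g$. Given the options, a gadget therefore contributes the factor $1+s_g\psi_g$ to $Q[A]$ if its whole support lies in $A$ and chooses it, and the factor $1$ otherwise. Averaging over options gives

$$2^{|A|}Q[A]=\sum_\Gamma\prod_{g\in\Gamma}n^{-|C_g|}s_g\psi_g,\tag{7}$$

where $\Gamma$ ranges over sets of gadgets with pairwise disjoint supports contained in $A$.

*Two networks.* Since step (a) does not change $S$, each $w\in S\setminus T$ has a visible child $d(w)\in S$. Define

$$\xi_v=\omega_v\prod_{w:\,d(w)=v}\omega_w\quad(v\in S),\qquad \xi'_v=\begin{cases}\omega_v,&v\in T,\\ \xi_v,&v\in S\setminus T.\end{cases}$$

Repeated factors cancel, so

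$$\psi:=\prod_{v\in T}\xi_v=\prod_{v\in S}\xi'_v=\prod_{v\in T}\omega_v\prod_{w:\,d(w)\in T}\omega_w.\tag{8}$$

The last product is nonempty, by acyclicity.

Let $T_1,\dots,T_k$ be the districts of $T$. Use gadgets of the following *modes*:

- For $j=0,\dots,k$, mode $j$ has one gadget on each $T_i$ with $i\neq j$, using the monomials $\xi_v$. Write $\psi_i=\prod_{v\in T_i}\xi_v$.
- Mode $*$ has one gadget on each district of $S$, using the monomials $\xi'_v$.

Untied modules have all dials equal to $1$. Each tied module chooses one mode and sets its dials for other modes to zero. Its dials for the chosen mode range over $[-1,1]$, except that in mode $0$ they range over $[-\gamma,\gamma]$, for a small $\gamma>0$. Network $N$ permits all modes. Network $N'$ forbids mode $0$.

Since step (b) does not apply, each gadget of mode $*$ has a dial in a tied module. We also use the following fact.

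(†) *If every $T_i$ supports an active gadget, then all tied modules have the same mode, which is $0$ or $*$.*

Indeed, every module meeting $m(T_i)$ must have the mode of that gadget. These modules connect the districts of the cluster $T$. A mode $j\ge1$ is excluded because it has no gadget on $T_j$.

*The observed sets agree.* Every selection of $N'$ is a selection of $N$. Conversely, take a selection of $N$.

Suppose some $T_j$ supports no active gadget of a numbered mode. Move all modules with numbered modes to mode $j$. Copy the dials of each active numbered gadget to the mode $j$ gadget with the same support, and set the other numbered dials to zero. This is a selection of $N'$, and by (7) it has the same observed distribution.

Otherwise, by (†), all tied modules have mode $0$. No gadget of mode $*$ is active, so the observed density is $\prod_i(1+t_i\psi_i)$ with $|t_i|\le\gamma$. Write $\psi_J=\prod_{i\in J}\psi_i$. We claim that the observed set of $N'$ contains the densities $1\pm c\,\psi_J$ for every nonempty $J\subseteq\{1,\dots,k\}$, with $c>0$ independent of $\gamma$.

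For a proper subset $J$, use a mode $j\ge1$ outside $J$, and activate the gadgets indexed by $J$ with $s_g=\pm1$. Average uniformly over all sign choices with a prescribed product. Only the constant term and the term $\psi_J$ survive. For the full set, do the same with all gadgets of mode $*$ and use (8). Mixing opposite signs gives a common $c$, which proves the claim.

For small $\gamma$, the nonconstant coefficients of $\prod_i(1+t_i\psi_i)$ have absolute sum at most $c$. This density is then a convex combination of the densities $1\pm c\,\psi_J$. Hence $N$ and $N'$ have the same $K(V)$.

*The sets $K[D]$ differ.* Consider the coefficient of the monomial $\psi$ in $Q[T]$. If a gadget has support inside $T$, its monomial contains exactly those variables of $T$ that lie in its support. So a term of (7) can contribute to $\psi$ only if every $T_i$ supports an active gadget.

In $N'$, fact (†) then forces mode $*$. The resulting monomial is $\prod_{v\in T}\omega_v$, which differs from $\psi$ by (8). So the coefficient vanishes throughout $K[T]$. In $N$ it is nonzero when all tied modules have mode $0$ with dials $\gamma$. The two sets $K[T]$ therefore differ.

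Step (b) reduces $D$ to $T$, so by Lemma 1 the set $K[D]$ determines $K[T]$. The two sets $K[D]$ differ as well.

*Transport to $Y$.* For each $v\in D\setminus Y$, choose a visible child in $D$. This gives a forest rooted in $Y$. In topological order, append to the state of the chosen child an independent noisy copy of the entire state of $v$. The copy is exact with probability $1/2$ and uniformly random otherwise. The original signs ignore the appended coordinates. Both networks undergo the same positive channel, so they remain positive and their observed sets remain equal.

The copying matrix is invertible. Hence every function of the state of $v$ has an unbiased estimator based on its copy. Distinct subtrees are independent given the original signs. By induction on the forest, every monomial in the original signs of $D$ has an unbiased estimator based on $Y$. So the linear map from the original $Q[D]$ to the array $(p(y\mid\mathrm{do}(x)))_{x,y}$ is injective, and the effects differ. ◊

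**Theorem 3:** Write $\mathcal S(N)$ for the strong extension.

⇐ In a mixture of Bayesian networks, the conditional of a node given its nondescendants is a mixture of local distributions. This gives (C1). Conditions (C2) and (C3) follow from the product form; conditioning on a precise root leaves mixture weights unchanged. Theorem 1 gives the identification condition.

⇒ By (C1), the extension of a precise network is its Bayesian network. By (C2), $\mathcal S(N)\subseteq\mathcal E(N)$. It suffices to prove the reverse inclusion for local sets that are polytopes. The general case follows from (C2), by enclosing local sets in polytopes that converge to them.

*Step 1.* Let $M$ have polytopes as local sets. Suppose that $\mathcal E(M)=\mathcal S(M)$, that $M$ is positive, and that the effect of $X$ on $Y$ passes the test. We claim that $\mathcal E(M_x)$ and $\mathcal S(M_x)$ have the same marginal on $Y$.

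Give each node $v$ its own new hidden root parent $H_v$. This changes neither districts nor visible arcs. In network $M'$, each $H_v$ has one value; by (C3), this changes no extension. In network $M''$, each $H_v$ is vacuous and selects an extreme table for $v$, whose local sets are now precise. This is the transformation of Cano, Cano and Moral [3].

By (C1), every measure in $\mathcal E(M'')$ is a distribution of the vacuous roots times the precise tables, and so is a mixture of Bayesian networks (compare [8]). Thus $\mathcal E(M'')=\mathcal S(M'')$, and its marginal on the original nodes is $\mathcal S(M)$. Likewise, $\mathcal E(M''_x)$ has marginal $\mathcal S(M_x)$. The identification condition applied to $M'$ and $M''$ proves the claim.

*Step 2.* Suppose $N$ has only one imprecise node $j$. Build $M$ as follows.

- Add precise root bits $U$ and $W$, each equal to $0$ with probability $1-\varepsilon$.
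- Add a child $X$ of $U$, equal to $0$ if $U=0$ and a fair bit if $U=1$.
- Make $U$ a parent of every original node other than $j$. If $U=0$, these nodes use their original tables. If $U=1$, the original parents of $j$ are independent and uniform, and the rest are constant.
- Make $X$ and $W$ parents of $j$. It uses its original local sets if $X=1$ and $W=0$, and is uniform otherwise.
- Add a leaf $R$, a noisy copy of all original variables through a positive invertible matrix.

Observe $X$, $R$, $j$ and the original parents of $j$. The case $U=W=1$ shows that $M$ is positive.

By (C1), each measure in $\mathcal E(M)$ is the product of the precise tables and a conditional distribution of $j$ given its ancestors. Whenever $j$ uses its original local sets, $U=1$, so all its ancestors other than its parents have fixed values. The conditional thus depends only on the parents, and $\mathcal E(M)=\mathcal S(M)$.

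The effect of $X$ on $R$ passes the test. Here $D=V\setminus\{X\}$, and $\{j\}$ is a district of $V$. For $T=\{j\}$, remove the other districts. For any other district $T$ of $D$, first remove $\{j\}$. Step (a) then removes $X$, whose only child is $j$. Step (b) removes everything else outside $T$.

Take $p\in\mathcal E(N)$. Deleting $R$ from $M_{X=1}$ and setting $U=W=0$ gives $N$. By (C3), some member of $\mathcal E(M_{X=1})$ has conditional marginal $p$ given $U=W=0$. Its marginal on the original variables is within $O(\varepsilon)$ of $p$. By Step 1 and the invertibility of the matrix, this marginal also comes from $\mathcal S(M_{X=1})$. It is therefore within $O(\varepsilon)$ of $\mathcal S(N)$. Letting $\varepsilon\to0$ gives $p\in\mathcal S(N)$.

*Step 3.* Let $N$ have any number of imprecise nodes. For each node $v$, add a hidden precise root bit $U_v$, equal to $0$ with probability $1-\varepsilon$. Add a child $X_v$ of $U_v$, equal to $0$ if $U_v=0$ and a fair bit otherwise. Give $v$ the extra parents $U_v$ and $X_w$ for all $w\neq v$.

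Call $v$ *enabled* if $U_v=0$ and all these $X_w$ equal $1$. An enabled node uses its original local sets; otherwise it is uniform. Call the resulting network $M$, and observe the original nodes and all $X_v$. The case where every $U_v=1$ shows that $M$ is positive.

Each configuration $(u,x)$ of positive probability enables at most one node, and each node is enabled by exactly one such configuration. Take $p\in\mathcal E(M)$. By (C3), applied first to the $U_v$ and then to the $X_v$, and by Step 2,

$$p(\cdot\mid u,x)\in\mathcal E(M_{u,x})=\mathcal S(M_{u,x}).$$

With at most one imprecise node, every member of a strong extension is a Bayesian network, because the joint distribution is affine in that node's table. Collecting the tables from the different configurations shows that $p$ is a Bayesian network of $M$. Hence $\mathcal E(M)=\mathcal S(M)$.

The effect of all $X_v$ on the original nodes passes the test. The districts of $V$ are the pairs $\{X_v,v\}$, those of $D$ are the singletons $\{v\}$, and there is no visible arc $X_v\to v$.

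Set every $X_v=1$, and apply Step 1. Conditioning further on all $U_v=0$ gives $N$, and this event has probability $1-O(\varepsilon)$. As in Step 2, every member of $\mathcal E(N)$ is within $O(\varepsilon)$ of $\mathcal S(N)$. So $\mathcal E(N)=\mathcal S(N)$. ◊

## References

[1] A. Antonucci and M. Zaffalon. Decision-theoretic specification of credal networks: a unified language for uncertain modeling with sets of Bayesian networks. *International Journal of Approximate Reasoning*, 49:345–361, 2008.

[2] A. G. Bronevich and I. N. Rozenberg. D-separation for the strong extension and the main natural extension of a credal network. *ISIPTA*, PMLR 290:23–32, 2025.

[3] A. Cano, J. E. Cano and S. Moral. Convex sets of probabilities propagation by simulated annealing. *IPMU*, 1994.

[4] F. G. Cozman. Separation properties of sets of probability measures. *UAI*, 2000. arXiv:1301.3845.

[5] F. G. Cozman. Sets of probability distributions, independence, and convexity. *Synthese*, 186:577–600, 2012.

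[6] J. De Bock. Credal networks under epistemic irrelevance. *International Journal of Approximate Reasoning*, 85:107–138, 2017.

[7] Y. Huang and M. Valtorta. Identifiability in causal Bayesian networks: a sound and complete algorithm. *AAAI*, 2006.

[8] D. D. Mauá, C. P. de Campos, A. Benavoli and A. Antonucci. Probabilistic inference in credal networks: new complexity results. *Journal of Artificial Intelligence Research*, 50:603–637, 2014.

[9] S. Moral and A. Cano. Strong conditional independence for credal sets. *Annals of Mathematics and Artificial Intelligence*, 35:295–321, 2002.

[10] J. Pearl. Causal diagrams for empirical research. *Biometrika*, 82:669–688, 1995.

[11] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[12] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

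[13] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

[14] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

[15] M. Zaffalon, A. Antonucci and R. Cabañas. Structural causal models are (solvable by) credal networks. *PGM*, 2020. arXiv:2008.00463.
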